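\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{prob}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tp}{\mathsf{T}}

\begin{document}
\title{Low-Rank Optimization with Convex Constraints in Every Unitarily Invariant Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The approximation of a matrix under rank and convex constraints is studied, with the error measured in an arbitrary unitarily invariant norm. For the Frobenius norm, Grussler, Rantzer and Giselsson derived a relaxation from the convex envelope of the squared error and the rank constraint, and noted that their derivation does not carry over to other norms. We construct, for every unitarily invariant norm and every data matrix, an explicit convex minorant that is within an absolute constant factor of the envelope. It equals the envelope for the Frobenius norm and for zero data. When the data satisfy the rank bound, we also find the exact conjugate in all directions orthogonal to their row and column spaces. Some loss is unavoidable unless P $=$ NP: evaluating the envelope is shown to be NP-hard for every Schatten norm except the Frobenius norm. SDP-representations are given, together with an example in which the new lower bound is exact and earlier ones lose an unbounded factor.
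\end{abstract}

\section{Introduction}
Low-rank approximation is a basic tool in data analysis, system identification and model reduction. Without further constraints, a truncated singular value decomposition (SVD) is optimal in all unitarily invariant norms at once \cite{mirsky}. Under convex constraints, such as prescribed entries or Hankel structure, the solution depends on the norm, and one usually resorts to a convex relaxation.

The strongest relaxation that leaves these constraints untouched uses the convex envelope $f^{**}$ of
\begin{equation}\label{eq:f}
f(M)=\tfrac12\|N-M\|^2+\chi_{\rk(M)\le r}(M),
\end{equation}
where $N$ is the data matrix. The main theorem of Grussler, Rantzer and Giselsson \cite[Theorem~1]{grg} determines $f^*$ and $f^{**}$ for the Frobenius norm; see also \cite{lo,aco}. Their conclusion names two obstacles for other norms, such as the spectral norm. The error does not separate into terms in $M$ and $N$, and minimizers of the envelope may have high rank.

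The closest later result is due to Grussler and Giselsson \cite{gg}. It covers every unitarily invariant norm of $M$ itself, which is the case $N=0$ of \eqref{eq:f}. The convex hull results in \cite{ktr,bcp,lx} likewise concern spectral functions of $M$. Relaxations for general quadratic objectives are developed in \cite{cp}, and \cite{dlz} reduces approximation problems with a spectral loss and a spectral regularizer to vector problems. To our knowledge, for general $N$ and a non-Euclidean norm, neither $f^{**}$ nor a dimension-free approximation of it has been available.

In this work, the envelope theorem is extended to all unitarily invariant norms and all $N$. We give an explicit convex function $\hat f$ that agrees with $f$ on matrices of rank at most $r$ and satisfies
\[
\hat f\le f^{**}\le 34\,\hat f .
\]
The envelopes of \cite{grg} and \cite{gg} are cases of equality. The construction rests on the exact solution of a low-rank approximation problem with a prescribed block. It also shows that relaxed solutions are close to rank $r$, at a distance of second order in the error. We complement this with a dichotomy: unless P $=$ NP, the Frobenius norm is the only Schatten norm whose envelope can be evaluated in polynomial time.

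Section~\ref{sec:back} fixes notation and recalls the known envelopes. The relaxation is presented in Section~\ref{sec:main}, the hardness result in Section~\ref{sec:hard}, and SDP-representations in Section~\ref{sec:sdp}. Section~\ref{sec:ex} compares several relaxations on an example, and Section~\ref{sec:con} lists what remains open. The longer proofs are collected in the appendix.

\section{Background}\label{sec:back}
\subsection{Notations}
We work in $\R^{n\times m}$, $n\le m$, with $\langle X,Y\rangle=\tr(X^\tp Y)$. The singular values of $X$, in non-increasing order, form the vector $\sigma(X)$. Block diagonal matrices are written $A\oplus B$, and $x_+=\max\{x,0\}$.

Throughout, $\|X\|=\phi(\sigma(X))$ is a unitarily invariant norm with symmetric gauge function $\phi$. We normalize $\phi(1,0,\dots,0)=1$, so that $\sigma_1(X)\le\|X\|$. Zeros are appended to or removed from vectors and matrices whenever dimensions require it. The Schatten norms are denoted by $\|\cdot\|_{S_p}$, so $p=1,2,\infty$ give the nuclear norm, the Frobenius norm $\|\cdot\|_F$ and the spectral norm. For non-negative vectors, $x\prec_w y$ means that, for every $j$, the sum of the $j$ largest entries of $x$ is at most that of $y$.

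The conjugate of $f$ is $f^*(D)=\sup_M[\langle D,M\rangle-f(M)]$, and $f^{**}$ is the largest closed convex minorant of $f$. All random variables below take finitely many values. By convexity,
\begin{equation}\label{eq:jensen}
f^{**}(\E X)\le \E f(X).
\end{equation}

\subsection{Problem}
Let $1\le r<n$, and let $f$ be given by \eqref{eq:f}, where the indicator $\chi$ is $0$ if the rank bound holds and $\infty$ otherwise.

\begin{prob}\label{prob}
Given $N\in\R^{n\times m}$ and a closed proper convex function $g$ such that $f+g$ is proper, minimize $f(M)+g(M)$.
\end{prob}

For $g=0$, Mirsky's theorem \cite{mirsky} states that
\begin{equation}\label{eq:d}
d:=\min_{\rk(M)\le r}\|N-M\|=\phi(\sigma_{r+1}(N),\dots,\sigma_n(N)).
\end{equation}

\subsection{Known Envelopes}
Let $\|\cdot\|_{r*}$ be the dual of the norm $(\sum_{i\le r}\sigma_i^2)^{1/2}$. It satisfies $\|M\|_{r*}\ge\|M\|_F$, with equality if $\rk(M)\le r$ \cite[Lemma~1]{grg}. For the Frobenius norm, \cite[Theorem~1]{grg} can be written as
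\begin{equation}\label{eq:grg}
2f^{**}(M)=\|N-M\|_F^2+\|M\|_{r*}^2-\|M\|_F^2 .
\end{equation}
For $N=0$ and any norm, $\sqrt{2f^{**}}$ is the low-rank inducing norm of \cite{gg}. Its unit ball is the convex hull of the matrices of rank at most $r$ and norm at most one.

\section{The Tail Approach}\label{sec:main}
Our relaxation measures the part of $M$ that lies outside the leading singular subspaces of $N$. Let $q=\min\{r,\rk(N)\}$ and
\[
s_i:=\sigma_{r+1-i}(N),\qquad i=1,\dots,r,
\]
so that $s_1\le\dots\le s_r$. After orthogonal changes of basis,
\[
N=\begin{pmatrix}\Sigma&0\\0&N_{22}\end{pmatrix},\qquad
\Sigma=\diag(s_{r-q+1},\dots,s_r),\qquad N_r:=\Sigma\oplus0 ,
\]
and $\|N-N_r\|=d$. Every $M$ is partitioned in the same way, and $M_{22}$ is called its \emph{tail}. If $N=0$, the tail is all of $M$.

Let $\cT$ be the cone of non-negative, non-increasing $t\in\R^r$ with at most $n-q$ non-zero entries. For $t\in\cT$, let $e(t)$ be the vector formed by the $r$ pairs
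\begin{equation}\label{eq:e}
\big(\sqrt{s_it_i},\sqrt{s_it_i}\big)\quad\text{if }t_i\le s_i,\qquad\qquad
(t_i,s_i)\quad\text{if }t_i>s_i .
\end{equation}
It has at most $n$ non-zero entries, so we may define $c(t):=\phi(e(t))$. This number is the exact price of a prescribed tail.

\begin{lem}\label{lem:tail}
Let $T\in\R^{(n-q)\times(m-q)}$ have rank at most $r$, and let $t=\sigma(T)$. Every $X$ with $\rk(X)\le r$ and $X_{22}=T$ satisfies
\[
e(t)\prec_w\sigma(X-N_r),
\]
and for one such $X$ the two vectors agree up to order. Hence, in every unitarily invariant norm,
\[
\min\{\|X-N_r\|:\ \rk(X)\le r,\ X_{22}=T\}=c(t).
\]
\end{lem}

Appendix~\ref{app:tail} contains the proof. The lemma is in the tradition of \cite{ghs}, where whole columns are kept fixed. It refines the familiar bound $\sigma_r(N)\|X_{22}\|_F\le\|X-N_r\|_F^2$, which expresses the curvature of the fixed-rank manifold (cf.\ \cite{wccl}).

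Since the price depends only on singular values, it can be convexified at the level of vectors. For $T$ of any rank, define
\begin{equation}\label{eq:omega}
\omega(T):=\inf\big\{\E\,c(\tau)^2:\ \tau\text{ is a random element of }\cT,\ \sigma(T)\prec_w\E\tau\big\}.
\end{equation}
Computable forms are derived in Section~\ref{sec:sdp}.

Next, fix $\mu\ge0$ such that $\|\cdot\|^2-\mu\|\cdot\|_F^2$ is convex. The value $\mu=0$ is always allowed, and $\mu=p-1$ is allowed for $\|\cdot\|_{S_p}$, $1\le p\le2$, by \cite{bcl}. Our substitute for the envelope is
\begin{equation}\label{eq:fhat}
\hat f(M):=\frac12\max\Big\{\|N-M\|^2+\mu\big(\|M\|_{r*}^2-\|M\|_F^2\big),\ \ \big(\sqrt{\omega(M_{22})}-d\big)_+^2,\ \ d^2\Big\}.
\end{equation}
The first term applies \eqref{eq:grg} to a quadratic part of the loss, as is customary in perspective relaxations \cite{bcp}. The second term is the new ingredient.

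\begin{thm}\label{thm:main}
For every unitarily invariant norm, every $N\in\R^{n\times m}$ and every $1\le r<n$, the following hold.
\begin{enumerate}
\item[(i)] The function $\hat f$ is finite and convex, equals $f$ on matrices of rank at most $r$, and satisfies
\[
\hat f(M)\le f^{**}(M)\le34\,\hat f(M)\qquad\text{for all }M .
\]
\item[(ii)] If $\rk(N)\le r$, then for all $Y,T\in\R^{(n-q)\times(m-q)}$,
\begin{gather}
f^*(0\oplus Y)=\max_{t\in\cT}\Big[\sum_{i=1}^r\sigma_i(Y)t_i-\tfrac12c(t)^2\Big],\label{eq:conj}\\
\min_{M_{22}=T}\hat f(M)=\min_{M_{22}=T}f^{**}(M)=\tfrac12\omega(T).\label{eq:marg}
\end{gather}
\item[(iii)] $\hat f=f^{**}$ for the Frobenius norm with $\mu=1$, and for every norm if $N=0$.
\end{enumerate}
\end{thm}

Theorem~\ref{thm:main} is proved in Appendix~\ref{app:main}. On the scale of the norm, the factor in (i) is less than $6$. Weighted errors $\|W_1(N-M)W_2\|$ with invertible $W_1,W_2$ are covered by a change of variables.

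The upper bound comes from an explicit random matrix of rank at most $r$ with mean $M$. Taking $M=N$ gives an unbiased low-rank approximation of $N$ whose mean squared error is optimal up to the factor $34$. For the Frobenius norm, the optimal one appears in \cite{benzing}.

We now relax Problem~\ref{prob} to the convex problem
\begin{equation}\label{eq:relax}
\min_M\ \big[\hat f(M)+g(M)\big].\tag{R}
\end{equation}
Its solutions may have high rank, as anticipated in \cite{grg}, but their excess singular values are small.

\begin{thm}\label{thm:relax}
Let $v$, $v^{**}$ and $\hat v$ be the minima of $f+g$, $f^{**}+g$ and $\hat f+g$, and let $M^\star$ solve \eqref{eq:relax}. Then $\hat v\le v^{**}\le v$, and $M^\star$ solves Problem~\ref{prob} if $\rk(M^\star)\le r$. If $g\ge0$, then $v^{**}\le34\hat v$ and
\[
\sigma_r(N)\min_{\rk(X)\le r}\|M^\star-X\|\le12\,\hat f(M^\star)\le12\,v .
\]
\end{thm}
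\begin{proof}
Everything except the first inequality in the display follows from Theorem~\ref{thm:main}(i). For that inequality we may assume $s_1=\sigma_r(N)>0$. Write $M=M^\star$ and $\gamma^2=2\hat f(M)$, so that $\|N-M\|\le\gamma$, $d\le\gamma$ and $\omega(M_{22})\le4\gamma^2$. If $\gamma>s_1/2$, then $\|M-N_r\|\le2\gamma\le4\gamma^2/s_1$.

Let $\gamma\le s_1/2$. For $t\in\cT$ we have $\phi(t)\le\sqrt{t_1}\,\phi(\sqrt t)\le\phi(\sqrt t)^2\le c(t)^2/s_1$. Averaging in \eqref{eq:omega} gives $\|M_{22}\|\le\omega(M_{22})/s_1\le4\gamma^2/s_1$. Moreover $\sigma_r(M_{11})\ge s_1/2$, so $\|M_{21}M_{11}^{-1}M_{12}\|\le2\gamma^2/s_1$. Replacing $M_{22}$ by $M_{21}M_{11}^{-1}M_{12}$ yields a matrix of rank $r$ within distance $6\gamma^2/s_1$ of $M$.
\end{proof}

Suppose, for instance, that $g$ is the indicator of a convex set and that the optimal error is $\delta$. Then $M^\star$ lies in this set, has error at most $\delta$, and is within $6\delta^2/\sigma_r(N)$ of a matrix of rank at most $r$. No regularity of the constraints is needed.

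\section{Hardness of the Exact Envelope}\label{sec:hard}
The next result explains why Theorem~\ref{thm:main}(i) is not an identity.

\begin{thm}\label{thm:hard}
Fix $p\ne2$, where $p\ge1$ is rational or $p=\infty$. Let $\|\cdot\|=\|\cdot\|_{S_p}$ and $N=I_n$, with $n$ and $r$ part of the input. It is NP-hard to compute $f^*(D)$ up to an inverse polynomial additive error. Unless P $=$ NP, no algorithm computes $f^{**}(M)$ up to error $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.
\end{thm}

Hardness is known for entrywise weighted low-rank approximation \cite{gillis} and for general quadratic optimization over the Grassmannian \cite{lly}. Here the loss is unweighted, and the instance has to be encoded in a linear term. This is done by a second order expansion.

In the next two lemmas and their proofs, $O(\cdot)$ hides factors that are polynomial in $n$, $\|\Omega\|_F$ and $\|S\|_F$ for fixed $p$. The estimates hold when the small parameter is below the inverse of such a polynomial.

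\begin{lem}\label{lem:exp}
In the setting of Theorem~\ref{thm:hard}, there are explicit numbers $b,\alpha_0,\dots,\alpha_3$, depending only on $p,n,r$, such that for skew-symmetric $\Omega$ and symmetric $S$,
\[
f^*(bI+\varepsilon\Omega+\varepsilon^2S)=\alpha_0+\varepsilon^2\max_P\Big[\alpha_1\langle S,P\rangle+\alpha_2\|P\Omega P\|_F^2+\alpha_3\|P\Omega(I-P)\|_F^2\Big]+O(\varepsilon^3),
\]
where $P$ ranges over the orthogonal projections of rank $r$. Here $\alpha_1\ge1$, and $\alpha_2-\alpha_3$ has the sign of $p-2$. All these numbers and $|\alpha_2-\alpha_3|^{-1}$ are polynomially bounded.
\end{lem}

For $p=2$ the same expansion holds with $\alpha_2=\alpha_3$, and the bracket is linear in $P$. Otherwise a quadratic term remains, and either sign of it encodes a maximum cut.

Take a graph on $\{1,\dots,\nu\}$, and let $u$ be the least number of edges left uncut by a bipartition. Put $n=2\nu$ and
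\[
J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad K=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad\Omega=J\oplus2J\oplus\dots\oplus\nu J .
\]
Fix a sign $\pm$. Let $B$ be the symmetric matrix with $2\times2$ blocks $B_{jl}=I/|j\pm l|+K/|j\mp l|$ for edges $\{j,l\}$, and $B_{jl}=0$ otherwise.

\begin{lem}\label{lem:cut}
Let $Q(R)=\|\Omega(R-\eta B)\pm(R-\eta B)\Omega\|_F^2$. For either sign,
\[
\min\{Q(R):\ R=R^\tp,\ R^2=I\}=8\eta^2u+O(\eta^3).
\]
\end{lem}

Both lemmas and the theorem are proved in Appendices~\ref{app:exp}--\ref{app:hard}.

\section{SDP-Representations}\label{sec:sdp}
The function $\|\cdot\|_{r*}^2$ is SDP-representable by \cite{grg}. Further, $(\sqrt w-d)_+^2\le z$ holds exactly when some $y$ satisfies $y^2\le z$ and $w\le z+2dy+d^2$. It remains to treat $\omega$. For $t\in\cT$, the condition $\sigma(T)\prec_w t$ bounds Ky Fan norms of $T$ by linear functions of $t$, so it is SDP-representable in $(T,t)$ \cite{btn}.

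\emph{Schatten norms with $p\ge2$.} If $(x_i,x_i')$ are the squared entries of a pair in \eqref{eq:e}, then $x_i=\max\{t_i^2,s_it_i\}$ and $x_i+x_i'=2s_it_i+(t_i-s_i)_+^2$. Therefore
\[
c(t)^2=\min\big\{\|(x,x')\|_{p/2}:\ x_i\ge x_i'\ge0,\ \ x_i\ge t_i^2,\ \ x_i+x_i'\ge2s_it_i+(t_i-s_i)_+^2\big\},
\]
because the true pairs are feasible and are weakly majorized by all feasible pairs. Thus $c^2$ is convex, and
\[
\omega(T)=\min\{c(t)^2:\ t\in\cT,\ \sigma(T)\prec_w t\}.
\]
This is an SDP if $p$ is rational or infinite. For the spectral norm and $\mu=0$, \eqref{eq:relax} becomes
\[
\begin{aligned}
&\underset{M,t,y,z}{\text{minimize}}&&\tfrac12z+g(M)\\
&\text{subject to}&&\sigma_1(N-M)\le y,\quad d\le y,\quad y^2\le z,\\
&&&t\in\cT,\quad\sigma(M_{22})\prec_w t,\quad t_1\le y+d,\\
&&&s_it_i\le z+2dy+d^2,\quad i=1,\dots,r .
\end{aligned}
\]

\emph{The nuclear norm.} The sum of a pair in \eqref{eq:e} is non-decreasing in $s_i$, concave in $t_i$, and zero at $t_i=0$. For fixed $\sum_it_i$, the cost $c(t)$ is therefore least when only $t_1$ is non-zero. The square of this least cost is convex and non-decreasing, which gives
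\[
\omega(T)=4s_1\|T\|_{S_1}+\big(\|T\|_{S_1}-s_1\big)_+^2 .
\]

\emph{Arbitrary norms.} Let $\beta(t)=\phi(\sqrt{s_1t_1},\sqrt{s_1t_1},\dots,\sqrt{s_rt_r},\sqrt{s_rt_r})^2$. We use a geometric rounding of ordered vectors, known from minimum-norm optimization \cite{cs}.

\begin{prop}\label{prop:net}
There are explicit vectors $z^1,\dots,z^L\in\cT$, with $L$ polynomial in $r$, such that for every norm the SDP
\[
\tilde\omega(T):=\min\Big\{w:\ x\ge0,\ \ \sigma(T)\prec_w\sum_jx_jz^j,\ \ \Big(\sum_jx_j\phi(z^j)\Big)^2\le w,\ \ \sum_jx_j\beta(z^j)\le w\Big\}
\]
satisfies $\omega/4\le\tilde\omega\le2\omega$. If $\tilde\omega/2$ replaces $\omega$ in \eqref{eq:fhat}, then Theorem~\ref{thm:main}(i) holds with $152$ in place of $34$.
\end{prop}
\begin{proof}
Each pair in \eqref{eq:e} weakly majorizes $(t_i,0)$ and $(\sqrt{s_it_i},\sqrt{s_it_i})$, and is entrywise at most their sum. Hence
\[
\max\{\phi(t),\sqrt{\beta(t)}\}\le c(t)\le\phi(t)+\sqrt{\beta(t)} .
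\]
Both $\phi$ and $\beta$ are entrywise monotone and homogeneous of degree one. Given a feasible $(x,w)$ with $a=\sum_jx_j\phi(z^j)>0$, let $\tau=az^j/\phi(z^j)$ with probability $x_j\phi(z^j)/a$. Then $\E\tau=\sum_jx_jz^j$, $\phi(\tau)^2\le w$ and $\E\beta(\tau)\le w$, so $\omega(T)\le4w$. If $a=0$, then $T=0$.

To construct the $z^j$, put $\lambda=1.1$ and modify a vector $t\in\cT$ with $t_1=1$ in three steps.
\begin{enumerate}
\item Set entries below $0.1/r$ to zero.
\item Round the other entries down to integer powers of $\lambda$.
\item Write the result as a non-negative combination of the indicator vectors of $\{1,\dots,k\}$, and round each $k$ down to a number of the form $\lceil\lambda^l\rceil$.
\end{enumerate}
No step increases an entry, and each decreases the partial sums by a factor of at most $\lambda$. The outcome $z$ thus satisfies $z\le t\prec_w\lambda^3z$. It is a monotone staircase in a grid with $O(\log 2r)$ rows and columns, so there are polynomially many possibilities. These are the $z^j$.

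Now let $\tau$ be admissible in \eqref{eq:omega}. Replace each non-zero value of $\tau$ by the corresponding multiple $\lambda^3\tau_1z$ and average. This gives a feasible $x$ with $w\le\lambda^6\,\E c(\tau)^2\le2\,\E c(\tau)^2$.

The last claim follows from the proof of Theorem~\ref{thm:main}(i), where now $\omega(M_{22})\le32\gamma^2$ is inserted in \eqref{eq:upper}.
\end{proof}

\section{Prescribed Entries}\label{sec:ex}
Suppose that a model $N$ of rank at most $r$ must be adjusted to constraints that involve only its tail. By \eqref{eq:marg}, \eqref{eq:relax} then has the same value as the relaxation with the true envelope, in every norm. A single prescribed entry already separates it from earlier relaxations.

Take the spectral norm, $n=m=r+1$, $N=\sqrt r\,I_r\oplus0$ and the constraint $M_{22}=1$. By Lemma~\ref{lem:tail}, Problem~\ref{prob} has the value $\sqrt r/2$. Since $\omega(T)=\max\{T^2,\sqrt r\,|T|\}$, \eqref{eq:relax} has this value too.

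For comparison, consider the feasible point $M=\sqrt r\,I_r\oplus1$. As $N-M$ has rank one, all low-rank inducing norms of the error equal $1$, and they give a lower bound of at most $1/2$. The matrix perspective approach \cite{bcp} leads to the convex minorant
\[
\min\Big\{\tfrac12\lambda_{\max}\big(W-N^\tp M-M^\tp N+N^\tp N\big):\
\begin{pmatrix}P&M\\M^\tp&W\end{pmatrix}\succeq0,\ \ P\preceq I,\ \ \tr(P)\le r\Big\}.
\]
The choice $P=\frac r{r+1}I$, $W=\frac{r+1}rM^\tp M$ shows that it is at most $\frac12(1+\frac1r)\le1$ at our point. Both approaches therefore lose a factor of at least $\sqrt r/2$.

\section{Conclusion}\label{sec:con}
The envelope theorem of \cite{grg} has been extended to every unitarily invariant norm, up to an absolute constant in general and exactly in the situations of Theorem~\ref{thm:main}(ii)--(iii). Among the Schatten norms, an efficiently computable exact envelope exists only for the Frobenius norm, unless P $=$ NP.

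The constant $34$ has not been optimized. Theorem~\ref{thm:hard} does not exclude a polynomial-time approximation within a fixed factor $1+\varepsilon$, nor exact evaluation for fixed $r$. We leave both questions open.

\appendices
\section{Majorization}
We use the following standard facts \cite{bhatia,moa}. Rectangular matrices are padded with zeros where necessary.
\begin{enumerate}
\item[(M1)] For non-negative vectors, $x\prec_w y$ if and only if $x$ is a convex combination of signed permutations of $y$. In that case $\phi(x)\le\phi(y)$.
\item[(M2)] $\sigma(A+B)\prec_w\sigma(A)+\sigma(B)$. If $A$ and $B$ are the diagonal blocks of a $2\times2$ block matrix $E$, then $\sigma(A\oplus B)\prec_w\sigma(E)$.
\item[(M3)] (Gel'fand--Naimark) For every index set $\mathcal I$,
\[
\prod_{i\in\mathcal I}\sigma_i(AB)\le\prod_{l=1}^{|\mathcal I|}\sigma_l(A)\prod_{i\in\mathcal I}\sigma_i(B).
\]
By transposition, $A$ and $B$ may be exchanged on the right.
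\item[(M4)] If for every $j$ the product of the $j$ largest entries of $x\ge0$ is at most that of $y\ge0$, then $x\prec_w y$.
\end{enumerate}

\section{Proof of Lemma~\ref{lem:tail}}\label{app:tail}
\begin{proof}
\emph{Attainment.} Choose bases in which $T$ is diagonal, and pair $s_i$ with $t_i$. Up to zero rows and columns, $\Sigma\oplus T$ is then a direct sum of $r$ blocks $\diag(s_i,t_i)$. The first row and column of a block are absent if $s_i=0$, and the second if $t_i=0$. Let $X$ consist of the blocks
\[
\begin{pmatrix}s_i-t_i&\sqrt{t_i(s_i-t_i)}\\\sqrt{t_i(s_i-t_i)}&t_i\end{pmatrix}\quad\text{if }t_i\le s_i,\qquad
\begin{pmatrix}0&0\\0&t_i\end{pmatrix}\quad\text{if }t_i>s_i .
\]
Each has rank at most one, and its difference from $\diag(s_i,0)$ has the singular values \eqref{eq:e}.

\emph{Lower bound.} Adjoin $r-q$ zero rows and columns in front of $X$ and $N_r$. This changes neither $T$ nor the non-zero singular values of $E=X-N_r$, so we may assume $\Sigma=\diag(s_1,\dots,s_r)$. By continuity in $s$, we may also assume that $\Sigma$ is invertible.

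Let $(W\ \ V)$ be an orthogonal matrix such that $W$ has $r$ columns and its range contains that of $X$. Split $W$ and $V$ after $r$ rows into $W_1,W_2$ and $V_1,V_2$, and split $E=(E_1\ \ E_2)$ after $r$ columns. Put $A=V^\tp E_1$ and $B=W^\tp E_2$. Since $V^\tp X=0$ and $E_2$ consists of columns of $X$,
\[
A=-V_1^\tp\Sigma,\qquad T=W_2B .
\]
The matrices $A$ and $B$ are the diagonal blocks of $(V\ \ W)^\tp E$, so $\sigma(A\oplus B)\prec_w\sigma(E)$ by (M2). As in the proof of the $\sin\Theta$ theorem \cite{wedin}, the identities $W_2^\tp W_2=I-W_1^\tp W_1$ and $V_1V_1^\tp=I-W_1W_1^\tp$, with $W_1$ square, give
\[
\theta_i:=\sigma_i(W_2)=\sigma_i(A\Sigma^{-1})\le1 .
\]
Let $\mathcal J\subset\mathcal I\subset\{1,\dots,r\}$. As $\sigma_i(\Sigma^{-1})=1/s_i$, two applications of (M3) yield
\[
\prod_{i\in\mathcal I}t_i\le\prod_{i\in\mathcal I}\theta_i\prod_{l=1}^{|\mathcal I|}\sigma_l(B),\qquad
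\prod_{i\in\mathcal I}\theta_i\le\prod_{i\in\mathcal J}\theta_i\le\prod_{i\in\mathcal J}s_i^{-1}\prod_{l=1}^{|\mathcal J|}\sigma_l(A).
\]
With $\pi_j=\prod_{l\le j}\sigma_l(A\oplus B)$, it follows that
\begin{equation}\label{eq:prod}
\prod_{i\in\mathcal I}t_i\prod_{i\in\mathcal J}s_i\le\pi_{|\mathcal I|+|\mathcal J|}.
\end{equation}

Sort $e(t)$ non-increasingly, keeping the two entries of each pair with $t_i\le s_i$ adjacent, and consider the product of the first $j$ entries. If no such pair is split, this product is the left side of \eqref{eq:prod} for some $\mathcal J\subset\mathcal I$ with $|\mathcal I|+|\mathcal J|=j$, because $t_i$ precedes $s_i$ in the remaining pairs. If one is split, the product is the geometric mean of those for $j-1$ and $j+1$, and so it is at most $\sqrt{\pi_{j-1}\pi_{j+1}}\le\pi_j$. By (M4), $e(t)\prec_w\sigma(A\oplus B)\prec_w\sigma(E)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
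\begin{proof}
The function $\omega$ is finite, since $\tau=(\|T\|_{S_1},0,\dots,0)$ is admissible in \eqref{eq:omega}. It is convex, since by (M2) a mixture of admissible vectors for two matrices is admissible for the corresponding convex combination. Moreover, every admissible $\tau$ can be lifted to a random matrix $T'$ with
\begin{equation}\label{eq:lift}
\E T'=T,\qquad\sigma(T')=\tau .
\end{equation}
Indeed, (M1) provides a random signed permutation $\Pi$, independent of $\tau$, with $\sigma(T)=\E\,\Pi\tau$. Take $T'=\diag(\Pi\tau)$ in the singular bases of $T$.

\emph{Lower bound in (i).} The first term of \eqref{eq:fhat} is convex by the choice of $\mu$, because $\|N-M\|_F^2-\|M\|_F^2$ is affine. The second is convex because $w\mapsto(\sqrt w-d)_+^2$ is convex and non-decreasing.

Let $\rk(X)\le r$. The first term then equals $\|N-X\|^2$. The third is no larger by \eqref{eq:d}. Neither is the second, since Lemma~\ref{lem:tail} gives
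\[
\sqrt{\omega(X_{22})}\le c(\sigma(X_{22}))\le\|X-N_r\|\le\|N-X\|+d .
\]
Hence $\hat f(X)=f(X)$, and consequently $\hat f\le f^{**}$.

\emph{Upper bound in (i).} Fix $M$, an admissible $\tau$ for $T=M_{22}$, and $T'$ as in \eqref{eq:lift}. We use an independent uniform sign $\xi$, as in the rank-one trick of \cite{otc}. For each value of $T'$, pair $s_i$ with $\tau_i$ as in Appendix~\ref{app:tail}, and let $X_0$ consist of the blocks
\[
\begin{pmatrix}s_i&\xi\sqrt{2s_i\tau_i}\\\xi\sqrt{2s_i\tau_i}&2\tau_i\end{pmatrix}.
\]
Then $\rk(X_0)\le r$ and $\E X_0=\Sigma\oplus2M_{22}$. The $i$th block of $X_0-N_r$ has the singular values
\begin{align*}
\sqrt{\tau_i^2+2s_i\tau_i}+\tau_i&\le(1+\sqrt3)\sqrt{\tau_i\max\{s_i,\tau_i\}},\\
\sqrt{\tau_i^2+2s_i\tau_i}-\tau_i&\le\min\{s_i,\sqrt{2s_i\tau_i}\}.
\end{align*}
Comparison with \eqref{eq:e} shows $\|X_0-N_r\|\le(1+\sqrt3)\,c(\tau)$.

The other blocks of $M$ are supplied by
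\[
X_1=N_r+4\begin{pmatrix}M_{11}-\Sigma&M_{12}\\0&0\end{pmatrix},\qquad
X_2=N_r+4\begin{pmatrix}0&0\\M_{21}&0\end{pmatrix}.
\]
Both have rank at most $q$ and lie within $4\|N-M\|$ of $N_r$. Let $X$ equal $X_0,X_1,X_2$ with probabilities $\frac12,\frac14,\frac14$. Then $\E X=M$ and
\[
\E\|X-N_r\|^2\le8\|N-M\|^2+(2+\sqrt3)\,\E c(\tau)^2 .
\]
Using \eqref{eq:jensen} and Minkowski's inequality, and taking the infimum over $\tau$, we obtain
\begin{equation}\label{eq:upper}
\sqrt{2f^{**}(M)}\le d+\sqrt{8\|N-M\|^2+(2+\sqrt3)\,\omega(M_{22})}.
\end{equation}
With $\gamma^2=2\hat f(M)$ we have $d\le\gamma$, $\|N-M\|\le\gamma$ and $\omega(M_{22})\le4\gamma^2$. The claim follows from $\big(1+\sqrt{16+4\sqrt3}\big)^2<34$.

\emph{Part (ii).} Here $N=N_r$ and $d=0$. By Lemma~\ref{lem:tail},
\[
f^*(0\oplus Y)=\sup_{\rk(T)\le r}\big[\langle Y,T\rangle-\tfrac12c(\sigma(T))^2\big].
\]
Von Neumann's inequality $\langle Y,T\rangle\le\sum_i\sigma_i(Y)\sigma_i(T)$, which is tight for aligned singular vectors, gives \eqref{eq:conj}.

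For \eqref{eq:marg}, note that $\frac12\omega(M_{22})\le\hat f(M)\le f^{**}(M)$. Conversely, take $T'$ as in \eqref{eq:lift}, and let $X$ be the optimal matrix of Lemma~\ref{lem:tail} with tail $T'$. Then $\E X$ has tail $T$, and $f^{**}(\E X)\le\frac12\E c(\tau)^2$ by \eqref{eq:jensen}. The minima are attained by continuity and coercivity.

\emph{Part (iii).} For the Frobenius norm and $\mu=1$, the first term of \eqref{eq:fhat} is \eqref{eq:grg}. For $N=0$ we have $M_{22}=M$, and \eqref{eq:marg} applies.
\end{proof}

\section{Proof of Lemma~\ref{lem:exp}}\label{app:exp}
\begin{proof}
Let $k=n-r$. A matrix $X$ has rank at most $r$ exactly when $X=PX$ for some projection $P$ of rank $r$. In an orthonormal basis with $P=I_r\oplus0$, write the first block row of $X$ as $(I+Z_1,Z_2)$ and that of $D$ as $(D_1,D_2)$. Changing the sign of the first block row of $I-X$ gives
\begin{equation}\label{eq:h}
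f^*(D)=\max_P\big[\tr(D_1)+h^*(D_1,D_2)\big],\qquad
h(Z_1,Z_2):=\frac12\left\|\begin{pmatrix}Z_1&Z_2\\0&I_k\end{pmatrix}\right\|_{S_p}^2 .
\end{equation}
The function $h$ does not depend on $P$. It therefore suffices to expand $h^*$ at
\[
D_1=bI+\varepsilon\Omega_1+\varepsilon^2S_1,\qquad D_2=\varepsilon\Omega_2+\varepsilon^2S_2,
\]
where $\Omega_1$ is skew-symmetric, $\tr(S_1)=\langle S,P\rangle$, $\|\Omega_1\|_F=\|P\Omega P\|_F$ and $\|\Omega_2\|_F=\|P\Omega(I-P)\|_F$.

\emph{Case $1<p<\infty$.} Let $a=\frac12$, $Z^0=(aI,0)$, $\kappa=(ra^p+k)^{2/p-1}$ and $b=\kappa a^{p-1}$. The function $\psi=\frac1p(2h)^{p/2}$ has gradient $(a^{p-1}I,0)$ at $Z^0$, and its Hessian form there is
\[
(p-1)a^{p-2}\|\operatorname{sym}Z_1\|_F^2+a^{p-2}\|\operatorname{skew}Z_1\|_F^2+\frac{1-a^p}{1-a^2}\|Z_2\|_F^2 .
\]
Mixed terms vanish by the symmetries $Z_2\mapsto-Z_2$ and, for $Z_2=0$, $Z_1\mapsto Z_1^\tp$. The first two coefficients come from the singular values of $aI+Z_1$ for symmetric and for skew-symmetric $Z_1$. By orthogonal invariance, the third can be read off from $\left(\begin{smallmatrix}a&z\\0&1\end{smallmatrix}\right)$, whose squared singular values are $1+z^2/(1-a^2)$ and $a^2-a^2z^2/(1-a^2)$ up to $O(z^4)$.

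By the chain rule, $\nabla h(Z^0)=(bI,0)$, and the Hessian of $h$ at $Z^0$ is
\[
H=\kappa\Big[\nabla^2\psi+\frac{2-p}{ra^p+k}\,\nabla\psi\otimes\nabla\psi\Big].
\]
The last term affects only the direction $(I,0)$, where the eigenvalue of $H$ is at least $\kappa a^{p-2}\min\{1,p-1\}$. Thus $H$ is positive definite, and $H$ and $H^{-1}$ are polynomially bounded.

Through the formula $\|E\|_{S_p}^p=\tr\big((E^\tp E)^{p/2}\big)$, $h$ extends to a polynomially bounded holomorphic function on a complex ball of constant radius about $Z^0$. By Cauchy's estimates, its third derivatives are polynomially bounded near $Z^0$. By convexity, the supremum defining $h^*((bI,0)+Y)$ is then attained within $O(\|Y\|_F)$ of $Z^0$ for small $Y$, and
\[
h^*((bI,0)+Y)=h^*(bI,0)+\langle Z^0,Y\rangle+\tfrac12\langle Y,H^{-1}Y\rangle+O(\|Y\|_F^3).
\]
This proves the claim with $\alpha_0=(1+a)rb-h(Z^0)$, $\alpha_1=1+a$ and
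\[
\alpha_2=\frac{a^{2-p}}{2\kappa},\qquad\alpha_3=\frac{1-a^2}{2\kappa(1-a^p)},\qquad
\alpha_2-\alpha_3=\frac{a^{2-p}-1}{2\kappa(1-a^p)} .
\]

\emph{Case $p=\infty$.} Let $b=1/(2n)$ and $Z=(Z_1\ \ Z_2)$. The inequality $2h(Z)\le1+w$ means $Z^\tp Z\preceq(1+w)I_r\oplus wI_k$. Hence
\[
h^*(D_1,D_2)=\sup_{w\ge0}\Big[\tr\Big(\big((1+w)D_1D_1^\tp+wD_2D_2^\tp\big)^{1/2}\Big)-\tfrac12(1+w)\Big].
\]
The bracket is concave in $w$, with derivative $\frac12(rb-1)+O(\varepsilon)<0$ at $w=0$. Thus
\[
h^*(D_1,D_2)=\|D_1\|_{S_1}-\tfrac12=rb-\tfrac12+\varepsilon^2\big(\tr(S_1)+n\|\Omega_1\|_F^2\big)+O(\varepsilon^3).
\]
We obtain $\alpha_0=2rb-\frac12$, $\alpha_1=2$, $\alpha_2=n$ and $\alpha_3=0$.

\emph{Case $p=1$.} Let $b=0$ and $Y=(D_1\ \ D_2)/k$. Stacking $Y$ on the last $k$ rows of $(I-Y^\tp Y)^{1/2}$ gives a contraction. Pairing it with the matrix in \eqref{eq:h} shows that, uniformly in $Z$,
\[
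\sqrt{2h(Z)}\ge\langle Y,Z\rangle+k-\frac{\|D_2\|_F^2}{2k^2}+O(\varepsilon^4).
\]
Since $h\ge k\sqrt{2h}-k^2/2$, it follows that
\[
h^*(D_1,D_2)\le-\frac{k^2}2+\frac{\|D_2\|_F^2}{2k}+O(\varepsilon^4).
\]
The point $Z=(0,D_2/k)$ gives the matching lower bound. Thus $\alpha_0=-k^2/2$, $\alpha_1=1$, $\alpha_2=0$ and $\alpha_3=1/(2k)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:cut}}
\begin{proof}
Split a $2\times2$ matrix orthogonally as $Z=Z'+Z''$, where $Z'\in\operatorname{span}\{I,J\}$ commutes with $J$ and the symmetric traceless part $Z''$ anticommutes with $J$. Then
\[
Q(R)=\sum_{j,l}|R_{jl}-\eta B_{jl}|_{jl}^2,\qquad
|Z|_{jl}^2:=(j\pm l)^2\|Z'\|_F^2+(j\mp l)^2\|Z''\|_F^2 .
\]
For $j\ne l$ both weights are at least $1$. Let $\mathcal F$ be the set of symmetric $2\times2$ involutions $F$ with $|F|_{jj}=0$. It consists of all reflections for the sign $+$, and of $I$ and $-I$ for the sign $-$.

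Block diagonal matrices with blocks in $\mathcal F$ have $Q=O(\eta^2)$. A minimizer $R$ therefore satisfies $R_{jl}=O(\eta)$ for $j\ne l$ and $|R_{jj}|_{jj}=O(\eta)$. The diagonal blocks of $R^2=I$ now give $R_{jj}=F_j+O(\eta)$ with $F_j\in\mathcal F$. The off-diagonal blocks give
\[
F_jR_{jl}+R_{jl}F_l=O(\eta^2).
\]
So $R_{jl}$ is within $O(\eta^2)$ of the $(-1)$-eigenspace of the involution $Z\mapsto F_jZF_l$. This involution preserves the splitting and the Frobenius norm, and hence it is an isometry for $|\cdot|_{jl}$.

Let $x_j\in[-1,1]$ be the upper left entry of $F_j$. For an edge $\{j,l\}$, the squared distance from $B_{jl}$ to that eigenspace is
\[
\tfrac14|B_{jl}+F_jB_{jl}F_l|_{jl}^2=\tfrac12\big(4+\tr(F_jF_l)+\tr(KF_jKF_l)\big)=2(1+x_jx_l).
\]
Every edge occurs twice in $Q$, so
\[
Q(R)\ge4\eta^2\sum_{\text{edges }\{j,l\}}(1+x_jx_l)-O(\eta^3)\ge8\eta^2u-O(\eta^3).
\]
The last step holds because a multi-affine function on a cube is minimized at a vertex.

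Conversely, let $x\in\{\pm1\}^\nu$ be an optimal cut. Take $F_j=x_jK$ for the sign $+$ and $F_j=x_jI$ for the sign $-$. Put $F=F_1\oplus\dots\oplus F_\nu$ and $G=\frac12(B-FBF)$. As $G$ is symmetric and anticommutes with $F$,
\[
R=(F+\eta G)(I+\eta^2G^2)^{-1/2}=F+\eta G+O(\eta^2)
\]
is a symmetric involution. The computation above gives $Q(R)=8\eta^2u+O(\eta^3)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}
\begin{proof}
Computing $u$ is NP-hard \cite{gjs}. Use the sign $+$ if $p<2$ and the sign $-$ if $p>2$. With $R=2P-I$ and $\zeta=\|P\Omega(I-P)\|_F^2$,
\[
\|P\Omega P\|_F^2=\langle\Omega\Omega^\tp,P\rangle-\zeta,\qquad
\|\Omega R-R\Omega\|_F^2=8\zeta,\qquad
\|\Omega R+R\Omega\|_F^2=4\|\Omega\|_F^2-8\zeta .
\]
Since $Q(R)-\|\Omega R\pm R\Omega\|_F^2$ is affine in $P$, we can compute a polynomially bounded symmetric $S$ for which the bracket in Lemma~\ref{lem:exp} equals
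\[
-\tfrac18|\alpha_2-\alpha_3|\,Q(2P-I)
\]
plus a known constant. One value of $f^*$, to accuracy $\varepsilon^3$, then determines the minimum of $Q(2P-I)$ over projections of rank $r$ up to $O(\varepsilon)$. Do this for $r=1,\dots,n-1$, and evaluate $Q(I)$ and $Q(-I)$ directly. Choosing first $\eta$ and then $\varepsilon$ as sufficiently small inverse polynomials, we recover $u$ from Lemma~\ref{lem:cut}.

Every $M$ is a mean of matrices of rank at most one and norm $\|M\|_{S_1}$. Therefore
\[
\tfrac12\|I-M\|_{S_p}^2\le f^{**}(M)\le\tfrac12\big(n+\|M\|_{S_1}\big)^2 .
\]
For polynomially bounded $D$, the maximum in $f^*(D)=\max_M[\langle D,M\rangle-f^{**}(M)]$ is thus attained in a ball of polynomial radius. In particular, $f^*$ has a polynomial Lipschitz constant there, so the data may be rounded to rationals of polynomial length.

Finally, a finite convex function given by an approximate evaluation oracle can be minimized over a ball, to any prescribed accuracy, in oracle-polynomial time \cite[Theorem~4.3.13]{gls}. A polynomial-time algorithm for $f^{**}$ would hence give one for $f^*$.
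\end{proof}

\begin{thebibliography}{99}
\bibitem{mirsky} L. Mirsky, ``Symmetric gauge functions and unitarily invariant norms,'' \emph{Quart. J. Math.}, vol.~11, 1960.
\bibitem{grg} C. Grussler, A. Rantzer, and P. Giselsson, ``Low-rank optimization with convex constraints,'' \emph{IEEE Trans. Autom. Control}, vol.~63, 2018; arXiv:1606.01793.
\bibitem{lo} V. Larsson and C. Olsson, ``Convex low rank approximation,'' \emph{Int. J. Comput. Vis.}, vol.~120, 2016.
\bibitem{aco} F. Andersson, M. Carlsson, and C. Olsson, ``Convex envelopes for fixed rank approximation,'' \emph{Optim. Lett.}, vol.~11, 2017.
\bibitem{gg} C. Grussler and P. Giselsson, ``Low-rank inducing norms with optimality interpretations,'' \emph{SIAM J. Optim.}, vol.~28, 2018.
\bibitem{ktr} J. Kim, M. Tawarmalani, and J.-P. P. Richard, ``Convexification of permutation-invariant sets and an application to sparse principal component analysis,'' \emph{Math. Oper. Res.}, vol.~47, 2022.
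\bibitem{bcp} D. Bertsimas, R. Cory-Wright, and J. Pauphilet, ``A new perspective on low-rank optimization,'' \emph{Math. Program.}, vol.~202, 2023.
\bibitem{lx} Y. Li and W. Xie, ``On the partial convexification for low-rank spectral optimization: Rank bounds and algorithms,'' arXiv:2305.07638, 2023.
\bibitem{cp} R. Cory-Wright and J. Pauphilet, ``Compact lifted relaxations for low-rank optimization,'' arXiv:2603.20228, 2026.
\bibitem{dlz} S. Deng, X. Li, and Y. Zhang, ``Exact low-dimensional reformulations for regularized spectral approximation,'' arXiv:2608.27052, 2026.
\bibitem{ghs} G. H. Golub, A. Hoffman, and G. W. Stewart, ``A generalization of the Eckart--Young--Mirsky matrix approximation theorem,'' \emph{Linear Algebra Appl.}, vol.~88/89, 1987.
\bibitem{wccl} K. Wei, J.-F. Cai, T. F. Chan, and S. Leung, ``Guarantees of Riemannian optimization for low rank matrix recovery,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~37, 2016.
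\bibitem{bcl} K. Ball, E. A. Carlen, and E. H. Lieb, ``Sharp uniform convexity and smoothness inequalities for trace norms,'' \emph{Invent. Math.}, vol.~115, 1994.
\bibitem{benzing} F. Benzing, M. M. Gauy, A. Mujika, A. Martinsson, and A. Steger, ``Optimal Kronecker-sum approximation of real time recurrent learning,'' in \emph{Proc. ICML}, 2019.
\bibitem{gillis} N. Gillis and F. Glineur, ``Low-rank matrix approximation with weights or missing data is NP-hard,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~32, 2011.
\bibitem{lly} Z. Lai, L.-H. Lim, and K. Ye, ``Grassmannian optimization is NP-hard,'' arXiv:2406.19377, 2024.
\bibitem{btn} A. Ben-Tal and A. Nemirovski, \emph{Lectures on Modern Convex Optimization}. SIAM, 2001.
\bibitem{cs} D. Chakrabarty and C. Swamy, ``Approximation algorithms for minimum norm and ordered optimization problems,'' in \emph{Proc. STOC}, 2019.
\bibitem{bhatia} R. Bhatia, \emph{Matrix Analysis}. Springer, 1997.
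\bibitem{moa} A. W. Marshall, I. Olkin, and B. C. Arnold, \emph{Inequalities: Theory of Majorization and Its Applications}, 2nd ed. Springer, 2011.
\bibitem{wedin} P.-\AA. Wedin, ``Perturbation bounds in connection with singular value decomposition,'' \emph{BIT}, vol.~12, 1972.
\bibitem{otc} Y. Ollivier, C. Tallec, and G. Charpiat, ``Training recurrent networks online without backtracking,'' arXiv:1507.07680, 2015.
\bibitem{gjs} M. R. Garey, D. S. Johnson, and L. Stockmeyer, ``Some simplified NP-complete graph problems,'' \emph{Theoret. Comput. Sci.}, vol.~1, 1976.
\bibitem{gls} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\end{thebibliography}
\end{document}
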